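# Universally Consistent Classification Using Class Cover Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Priebe, Marchette, DeVinney and Socolinsky (2003) proved that the class cover catch digraph classifier is consistent when the class-conditional distributions are continuous, finite dimensional, compactly supported and strictly separable. They left open the problem of obtaining universal consistency by selecting its robustness parameters from the data. We give such a selection rule. It is randomized, needs no tuning and runs in polynomial time. The resulting classifier is strongly consistent for every distribution on every separable metric space, and its class covers converge to the Bayes regions. This follows from a finite-sample bound, valid for any dissimilarity, which compares the classifier with the best cover of the Bayes regions by possibly overlapping balls. The bound also yields adaptive rates of convergence.

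**Keywords:** Classification; Class cover; Prototype selection; Universal consistency; Oracle inequality.

## 1. Introduction

We consider classification with two classes. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with values in $\mathcal X\times\{0,1\}$, and let $\mathcal X_j$ be the training observations of class $j$. A classifier $g$ has conditional error probability $L(g)$, and $L^*$ is the Bayes error. A rule is *strongly universally consistent* if $L(g)\to L^*$ almost surely for every distribution of $(X,Y)$.

The class cover catch digraph (*cccd*) classifier is due to Priebe, Marchette, DeVinney and Socolinsky (2003), hereafter PMDS. It represents class $j$ by a union of balls centered at observations. Each ball may contain $\beta_j$ observations of the other class, and $\alpha_j$ observations of class $j$ may be left uncovered. Theorem 2 of PMDS gives consistency for $\alpha_j=\beta_j=0$ when the class-conditional distributions are continuous, finite dimensional and supported on compact sets a positive distance apart. In that case $L^*=0$. PMDS remark that universal consistency calls for data-adaptive parameters $\alpha_j(x),\beta_j(x)$, and they defer the question. DeVinney et al. (2002) propose adaptive radii based on random walks, and Manukyan and Ceyhan (2016, 2017) study further variants. We know of no universal consistency theorem for these cover classifiers.

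Several other methods are related. The closest consistency result is that of Gottlieb, Sharabi and Weiss (2024), who use the same radius-scaled decision rule in separable metric spaces. They assume an atomless distribution with noiseless, countably piecewise continuous labels, and their polynomial-time version needs an additional tail condition. Marchand and Shawe-Taylor (2002) and Bien and Tibshirani (2011) also select balls by set covering. Prototype rules that vote within Voronoi cells are universally consistent in separable metric spaces (Hanneke et al. 2021; Györfi and Weiss 2021), and Kerem and Weiss (2023) give Euclidean rates for one of them. These rules do not produce class covers. Pasteris et al. (2024) compete online with any labelled family of *disjoint* balls, at a square-root rate and with a predictor that is not itself a cover.

We answer the question of PMDS, keeping their decision rule and supplying the parameters. Theorem 2 below removes all four of their assumptions on the distribution. It rests on Theorem 1, which shows that covers computable in $O(n^3\log^2n)$ operations compete with every cover of the two Bayes regions by balls about a third of the sample. For instance, suppose that $M$ such balls cover almost all of the space, and that the correct class has posterior advantage at least $t$ on each. Then the bound on the excess error is of order $M\log^2n/(tn)$. The balls may overlap freely, and no dimension or triangle inequality is involved. We are not aware of an earlier polynomial-time method that returns class covers with this guarantee.

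### 1.1 Notation

Let $\rho$ be a jointly measurable dissimilarity on $\mathcal X$: it is finite, nonnegative, symmetric and zero exactly on the diagonal. Put $B(x,r)=\{z:\rho(x,z)<r\}$ for $0\le r\le\infty$. As in PMDS, $\rho_{(k)}(x,S)$ is the $k$th smallest dissimilarity from $x$ to a finite sample $S$, with $\rho_{(0)}=0$ and $\rho_{(|S|+1)}=\infty$. Repeated observations are counted separately.

Let $F$ be the law of $X$, and define
$$\nu_j(A)=P[X\in A,\,Y=j],\qquad h_j(z)=2P[Y=j\mid X=z]-1,\qquad h=|h_0|=|h_1|.$$
The *Bayes regions* are $G_j=\{h_j>0\}$. Note that $h\,dF\le d\nu_j$ on $G_j$, and that $(1-h_j)\,dF=2\,d\nu_{1-j}$.

We assume $n\ge300$ and set
$$N=\lfloor n/3\rfloor,\qquad \lambda=(\log N)/N.$$
The first $3N$ observations are divided into three consecutive *blocks* of length $N$.

Finally, let $\Psi(x)=x\log(e/x)$ on $(0,1]$, with $\Psi(0)=0$ and $\Psi(x)=1$ for $x>1$. This function is concave and nondecreasing, so $\Psi(cx)\le c\Psi(x)$ for $c\ge1$.

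## 2. Adaptive Class Cover Catch Digraphs

The first block supplies candidate balls, the second assigns them weights, and the third checks covers drawn according to those weights.

### 2.1 Candidate Balls

A *patch* of class $j$ is either

* a ball $B(X_i,r)$ with $i\le N$, $Y_i=j$ and $0<r\le\infty$; or
* a union $\bigcup_{i\in J}B(X_i,1/q)$ with $q\in\{1,\dots,N\}$ and $\emptyset\ne J\subset\{i\le\log_2N:Y_i=j\}$.

Its *size* $p$ is the number of its balls. Since $N\ge100$, we have $\lambda p\le1$. Patches of the second kind are used only for consistency in general metric spaces.

To *inflate* a class $j$ patch, replace the radius $r$ of each ball $B(x,r)$ by the least element of
$$\{\rho(x,X_l):l\le N,\ Y_l=1-j\}\cup\{\infty\}$$
that is at least $r$. This adds no first-block observation of class $1-j$ to the patch. There are at most $N^2$ inflated patches of each kind.

An *item* $v$ consists of an inflated patch $U_v$, of class $j_v$ and size $p_v$, together with a step $\theta_v$. The step is a power of two in $[1/(16N),1/8]$. There are $O(N^2\log N)$ items, and at most $N^3$.

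### 2.2 Weights

Start from $w_1(v)=\theta_v/N^3$. In round $i=1,\dots,N$, the weight of class $j$ at a point $z$ is
$$W_{i,j}(z)=\sum_{v:\ j_v=j,\ z\in U_v}w_i(v).$$
Define pointwise
$$\psi_{i,j}=\begin{cases}1,&W_{i,j}\le W_{i,1-j},\\[2pt] \max\{e^{-W_{i,j}},\ (W_{i,1-j}-1)/W_{i,j}\},&W_{i,j}>W_{i,1-j}.\end{cases}\tag{1}$$
Thus $0<\psi_{i,j}\le1$. Let $\sigma_{i,j}=1$ if $Y_{N+i}=j$, and $\sigma_{i,j}=-1$ otherwise. Each item of class $j$ is updated by $w_{i+1}(v)=w_i(v)(1+u_i(v))$, where
$$u_i(v)=\theta_v\big(\sigma_{i,j}\,\psi_{i,j}(X_{N+i})\,I\{X_{N+i}\in U_v\}-\lambda p_v\big).\tag{2}$$
Since $|u_i(v)|\le1/4$, the weights remain positive.

The update draws on Winnow (Littlestone 1988) and on sleeping experts (Freund et al. 1997; Blum and Mansour 2007), which Tosh and Hsu (2022) apply to overlapping groups. Its product form and multiple step sizes follow Cesa-Bianchi, Mansour and Stoltz (2007) and Gaillard, Stoltz and van Erven (2014). Such methods control the error of a weighted vote. A cover needs more, since a misplaced ball does harm even where it is outvoted. The damping (1) is the new ingredient, and it controls the absolute weight of misplaced balls.

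### 2.3 Digraphs and Dominating Sets

We obtain covers by randomized rounding, a standard device in set covering (see Alon et al. 2009; Bien and Tibshirani 2011). To draw a *draft*, choose $i$ uniformly from $\{1,\dots,N\}$ and retain each item independently with probability $1-e^{-w_i(v)}$. Let $\tilde C_j$ be the union of the retained patches of class $j$, and let $p$ be the total size of all retained items. The *score* of the draft is
$$\frac1N\sum_{l=2N+1}^{3N}\big(I\{X_l\notin\tilde C_{Y_l}\}+I\{X_l\in\tilde C_{1-Y_l}\}\big)+\lambda p.$$
Draw $N$ independent drafts. Accept the first, unless another has a score lower by more than $6\sqrt\lambda$. In that case accept one of lowest score.

For $x\in\mathcal X_j$, let $R(x)$ be the largest radius of a ball centered at that observation in the accepted draft, or $0$ if there is none. Put
$$\beta_j(x)=\begin{cases}|\mathcal X_{1-j}\cap B(x,R(x))|,&R(x)>0,\\-1,&R(x)=0,\end{cases}\qquad\quad \alpha_j(x)=I\{x\notin\tilde C_j\}.$$
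Because the patches were inflated, $R(x)=\rho_{(\beta_j(x)+1)}(x,\mathcal X_{1-j})$. This is the radius of PMDS with a local contamination parameter. The *cccd* $D_j$ has vertex set $\mathcal X_j$ and an arc from $x$ to each other vertex in $B(x,R(x))$. Vertices with $\alpha_j(x)=1$ are *outliers*.

Let $\hat S_j\subset\{x\in\mathcal X_j:R(x)>0\}$ be any set that dominates all non-outliers of $D_j$, for example one found greedily. Let $\tau_j\in(0,1]$ be arbitrary. Following PMDS, give $x\in\hat S_j$ the radius
$$r(x)=\tau_jR(x)+(1-\tau_j)\max\{\rho(x,x'):x'\in\mathcal X_j\cap B(x,R(x))\}.$$
The *class covers* are $C_j=\bigcup_{x\in\hat S_j}B(x,r(x))$. We have $C_j\subset\tilde C_j$, and the two sets contain the same class $j$ training observations.

Given the dissimilarity matrix, each round and each draft takes $O(N^2\log^2N)$ arithmetic operations. With greedy dominating sets, the whole construction takes $O(n^3\log^2n)$.

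## 3. Classification

### 3.1 Preclassifier and Classifier

The preclassifier $m$ of PMDS returns $j$ on $C_j\setminus C_{1-j}$ and makes no decision elsewhere. Their classifier is
$$g_{cccd}(z)=I\Big\{\min_{x\in\hat S_1}\rho(x,z)/r(x)<\min_{x\in\hat S_0}\rho(x,z)/r(x)\Big\},$$
where we take $\min\emptyset=\infty$ and $a/\infty=0$. It agrees with $m$ wherever $m$ decides. We measure the error of a pair of covers by
$$\mathcal E(C_0,C_1)=\sum_j\int_{G_j}h(z)\big(I\{z\notin C_j\}+I\{z\in C_{1-j}\}\big)\,dF(z).$$
The excess error of any classifier $g$ equals $\sum_j\int_{G_j}h\,I\{g\ne j\}\,dF$. Hence
$$L(g_{cccd})-L^*\le\mathcal E(C_0,C_1)\le2.\tag{3}$$
Applying the same identity to the classifier that returns $j$ exactly on $C_j$, and summing over $j$, gives
$$P[X\notin C_Y]+P[X\in C_{1-Y}]=2L^*+\mathcal E(C_0,C_1).\tag{4}$$

### 3.2 An Oracle Inequality

Assign to a patch $V$ of class $j$ and size $p$ the price
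$$\operatorname{price}(V)=\lambda p+\inf_{0<t\le1}\Big\{\frac\lambda t+\int_V(t-h_j)_+\,dF\Big\}.$$
A single ball on which $h_j\ge t$ has price at most $2\lambda/t$. For a finite, possibly empty family $\mathcal V$ of patches, let $V_j$ be the union of its class $j$ members. Define
$$\Delta_n=\lambda+\inf_{\mathcal V}\Big\{\sum_j\int_{G_j\setminus V_j}h\,dF+\sum_{V\in\mathcal V}\operatorname{price}(V)\Big\}.$$
This quantity depends on the distribution and the first block, and $\lambda\le\Delta_n\le2$. The next result bounds the error and the number of prototypes together.

**Theorem 1** *Let $\Lambda_n=\mathcal E(C_0,C_1)+\lambda(|\hat S_0|+|\hat S_1|)$. There is an absolute constant $c$ such that, for every dissimilarity, every distribution of $(X,Y)$ and every choice of $\hat S_j,\tau_j$ allowed in Section 2.3,*
$$E\,L(g_{cccd})-L^*\ \le\ E\Lambda_n\ \le\ c\,\Psi(E\Delta_n).$$
*Moreover, with probability at least $1-5N^{-2}$,*
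$$\Lambda_n\le c\big(\Psi(\Delta_n)+\sqrt\lambda\big).$$

The proof uses three lemmas. The first gives the property for which (1) was designed. Put
$$\phi_{i,j}=\psi_{i,j}W_{i,j}-\psi_{i,1-j}W_{i,1-j},$$
so that $\phi_{i,0}=-\phi_{i,1}$.

**Lemma 1** *At every point, $|\phi_{i,j}|\le1$ and*
$$e^{-W_{i,j}}+\big(1-e^{-W_{i,1-j}}\big)+\phi_{i,j}\le3\Psi(\psi_{i,j}).\tag{5}$$

*Proof:* Write $a=W_{i,j}$ and $b=W_{i,1-j}$. If $a>b$, then $\phi_{i,j}=\max\{ae^{-a}-b,-1\}\in[-1,1]$. If $a=b$, then $\phi_{i,j}=0$. Antisymmetry gives the first claim in the remaining case.

If $a\le b$, then $\psi_{i,j}=1$ and the left side of (5) is at most $3=3\Psi(1)$. If $a>b$, then $\phi_{i,j}\le ae^{-a}-\min(b,1)$, while $1-e^{-b}\le\min(b,1)$. The left side is therefore at most $(1+a)e^{-a}=\Psi(e^{-a})\le\Psi(\psi_{i,j})$. ∎

The second lemma is an instance of the sample compression argument of Littlestone and Warmuth (1986).

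**Lemma 2** *With probability at least $1-N^{-2}$, the following holds for all $p\ge1$ and $k\in\{0,1\}$. Let $U$ and $V$ each be a union of at most $p$ balls centered at first-block observations. If $U\setminus V$ contains no first-block observation of class $k$, then $\nu_k(U\setminus V)\le20\lambda p$.*

*Proof:* We may assume $20\lambda p<1$, and hence $p\le N/8$. All observations in this proof belong to the first block.

Enlarge each ball of $U$ to the largest concentric open ball containing the same class $k$ observations. Its radius is then infinite or equal to the dissimilarity to an observation. Shrink each ball of $V$ to the concentric closed ball through its farthest class $k$ observation, deleting it if it has none. The new difference contains $U\setminus V$ and still contains no class $k$ observation. It is described by $4p$ indices in $\{0,\dots,N\}$, where $0$ marks an absent ball or an infinite radius.

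Fix such a description and condition on the observations it names. If the set described has $\nu_k$-measure above $20\lambda p$, the probability that it contains no class $k$ observation is at most
$$(1-20\lambda p)^{N-4p}\le N^{-10p}.$$
The lemma follows since $2\sum_{p\ge1}(N+1)^{4p}N^{-10p}\le N^{-2}$. ∎

The third lemma shows that the right side of (5) is small on average. Let
$$\bar\psi_j=\frac1N\sum_{i=1}^N\psi_{i,j},\qquad T=\sum_j\int_{G_j}h\,\bar\psi_j\,dF\ \le1.$$
Also let $\Phi_i=\sum_vw_i(v)/\theta_v$ and $A_i=\sum_vp_vw_i(v)$. Then $\Phi_1\le1$, and (2) gives
$$\Phi_{i+1}-\Phi_i=\phi_{i,Y_{N+i}}(X_{N+i})-\lambda A_i.\tag{6}$$
We write $E_i$ for expectation given the first $N+i-1$ labelled observations.

**Lemma 3** *With probability at least $1-2N^{-2}$, the conclusion of Lemma 2 holds and $T\le320\Delta_n$.*

*Proof:* By (6) and Lemma 1, $\Phi_{N+1}\le N+1$. Hence every item satisfies
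$$\prod_{i=1}^N(1+u_i(v))=\frac{w_{N+1}(v)}{w_1(v)}\le N^3(N+1)\le N^5.$$
Condition on the first block, which fixes the items. For $|u|\le1/4$ we have $(1+u)^{-1}\le1-u+2u^2$. Thus, for each item,
$$\prod_{i\le l}(1+u_i)^{-1}\exp\big(E_i[u_i-2u_i^2]\big),\qquad l=0,\dots,N,$$
is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, all the terminal values are at most $N^5$ with probability at least $1-N^{-2}$. Then
$$\sum_{i=1}^NE_i\big[u_i(v)-2u_i(v)^2\big]\le10\log N\quad\text{for all }v.\tag{7}$$
Assume (7) and the conclusion of Lemma 2.

Let $V$ be a patch of class $j$ and size $p$, with inflation $U$, and let $1/N\le t\le1$. Take the item with patch $U$ and step $\theta\in(t/16,t/8]$. Since $\psi_{i,j}\le1$ and $\lambda p\le1$,
$$E_iu_i=\theta\Big(\int_U\psi_{i,j}h_j\,dF-\lambda p\Big),\qquad E_iu_i^2\le2\theta^2\Big(\int_U\psi_{i,j}\,dF+\lambda p\Big).$$
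Substitute these in (7), divide by $N\theta$ and use $4\theta\le t/2$. The result is
$$\int_U\bar\psi_j\,(h_j-t/2)\,dF\le2\lambda p+160\lambda/t.$$

For $\psi\in[0,1]$ and real $y$,
$$\psi\,y_+\le2\psi\,(y-t/2)+2(t-y)_+,$$
as one checks separately for $y\ge t$, $0\le y<t$ and $y<0$. Also, Lemma 2 with $k=1-j$ gives
$$\int_{U\setminus V}(t-h_j)_+\,dF\le2\nu_{1-j}(U\setminus V)\le40\lambda p.$$
Together these yield
$$\int_{V\cap G_j}h\,\bar\psi_j\,dF\le84\lambda p+320\lambda/t+2\int_V(t-h_j)_+\,dF.$$
This also holds for $t<1/N$, since then $\lambda/t>1$. The left side is therefore at most $320\operatorname{price}(V)$. Sum over any family $\mathcal V$, and use $\bar\psi_j\le1$ on $G_j\setminus V_j$. ∎

*Proof of Theorem 1:* Define the *loss* of a draft to be $K=\mathcal E(\tilde C_0,\tilde C_1)+\lambda p$. Let $\bar K$ be its expectation given the first two blocks.

We first bound $\bar K$. A draft drawn from round $i$ has $z\notin\tilde C_j$ with probability $e^{-W_{i,j}(z)}$, and its expected size is at most $A_i$. Hence
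$$\bar K\le\frac1N\sum_i\Big[\sum_j\int_{G_j}h\big(e^{-W_{i,j}}+1-e^{-W_{i,1-j}}\big)dF+\lambda A_i\Big].$$
By antisymmetry, $E_i\,\phi_{i,Y_{N+i}}(X_{N+i})=\sum_j\int_{G_j}h\,\phi_{i,j}\,dF$. Summing (6) and using $\Phi_{N+1}\ge0$, we obtain
$$\frac\lambda N\sum_iA_i\le\frac1N+Q+\frac1N\sum_i\sum_j\int_{G_j}h\,\phi_{i,j}\,dF.$$
Here $Q$ is the average of the martingale differences $\phi_{i,Y_{N+i}}(X_{N+i})-E_i\,\phi_{i,Y_{N+i}}(X_{N+i})$. Thus $EQ=0$, and the Azuma–Hoeffding inequality gives $P[Q>2\sqrt\lambda]\le N^{-2}$. Now apply (5), the inequality $h\Psi(\psi)\le\Psi(h\psi)$ for $0\le h\le1$, and Jensen's inequality. They give
$$\bar K\le1/N+Q+3\Psi(T).\tag{8}$$

Next let $K_1,\dots,K_N$ be the losses of the drafts, and $K^*$ the loss of the accepted one. By (4) and Hoeffding's inequality, with probability at least $1-N^{-2}$ the score of every draft $l$ is within $3\sqrt\lambda$ of $2L^*+K_l$. The acceptance rule then gives
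$$K^*\le K_1\qquad\text{and}\qquad K^*\le\min_lK_l+12\sqrt\lambda.\tag{9}$$
In all cases the accepted score is at most the first score, so $K^*\le K_1+4$. Consequently $EK^*\le E\bar K+4N^{-2}$. Markov's inequality and the conditional independence of the drafts also give $\min_lK_l\le2\bar K$ with probability at least $1-2^{-N}$.

Finally we pass to the covers $C_j\subset\tilde C_j$. Let $p$ be the size of the accepted draft. The set $\tilde C_j\setminus C_j$ contains no class $j$ training observation. On the event of Lemma 2, therefore,
$$\mathcal E(C_0,C_1)-\mathcal E(\tilde C_0,\tilde C_1)\le\sum_j\nu_j(\tilde C_j\setminus C_j)\le20\lambda p.$$
Since $|\hat S_0|+|\hat S_1|\le p$, we have $\Lambda_n\le21K^*$ on this event, and $\Lambda_n\le K^*+2$ always.

Taking expectations and using (8), Jensen's inequality and Lemma 3,
$$E\Lambda_n\le21\Big(\frac1N+3\Psi\big(320E\Delta_n+2N^{-2}\big)+4N^{-2}\Big)+2N^{-2}.$$
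As $E\Delta_n\ge\lambda\ge1/N$, this and (3) prove the first assertion. Intersecting the events above gives, with probability at least $1-5N^{-2}$,
$$\Lambda_n\le21\big(2\bar K+12\sqrt\lambda\big),\qquad \bar K\le1/N+2\sqrt\lambda+960\,\Psi(\Delta_n).$$
This proves the second. ∎

### 3.3 Universal Consistency

It remains to show that $\Delta_n\to0$. Here we use the triangle inequality for the first time.

**Theorem 2** *Let $(\mathcal X,\rho)$ be a separable metric space, and let $(X,Y)$ have any Borel distribution. Choose $\alpha_j(x),\beta_j(x)$ as in Section 2.3, with any of the dominating sets $\hat S_j$ allowed there and any $\tau_j\in(0,1]$. Then, almost surely,*

1. *$L(g_{cccd})\to L^*$;*
2. *$F\big(G_j\setminus(C_j\setminus C_{1-j})\big)\to0$ for $j=0,1$;*
3. *$|\hat S_0|+|\hat S_1|=o(n/\log n)$.*

*Proof:* Fix $\epsilon\in(0,1)$. Finite Borel measures on metric spaces are inner regular with respect to closed sets. Hence there are closed sets $H_j\subset\{h_j\ge\epsilon\}$ with $F(\{h_j\ge\epsilon\}\setminus H_j)\le\epsilon$. Choose an integer $q$ so large that the open $1/q$-neighborhood $H_j'$ of $H_j$ satisfies $F(H_j'\setminus H_j)\le\epsilon$ for both $j$.

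By separability, $H_j$ can be partitioned into countably many Borel sets of diameter less than $1/q$. Keep finitely many of these, all of positive measure, omitting total measure at most $\epsilon$. Each retained piece has positive $\nu_j$-measure, so almost surely it contains a class $j$ observation of the infinite training sequence. Take the first such observation in each piece.

For all large $n$, the indices of these observations are at most $\log_2N$, and $q\le N$. The union $V_j$ of the balls of radius $1/q$ about them is then a patch of fixed size. (If no piece was retained, use no patch of class $j$.) It contains the retained pieces and lies in $H_j'$. Taking $t=\epsilon$ in the price gives
$$\int_{G_j\setminus V_j}h\,dF\le3\epsilon,\qquad\operatorname{price}(V_j)\le2F(H_j'\setminus H_j)+o(1)\le2\epsilon+o(1).$$
Thus $\limsup\Delta_n\le10\epsilon$. Letting $\epsilon\downarrow0$ along a sequence shows that $\Delta_n\to0$ almost surely.

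The second part of Theorem 1 and the Borel–Cantelli lemma now give $\Lambda_n\to0$ almost surely. This proves assertions 1 and 3. The measure in assertion 2 is at most $F(0<h<\epsilon)+\Lambda_n/\epsilon$ for every $\epsilon>0$, so it also tends to zero. ∎

Assertion 2 says that the preclassifier is itself consistent. Outside the set where the two classes are equally likely, the probability that it abstains or differs from the Bayes rule tends to zero.

In Euclidean $\mathbb R^d$, patches of the second kind can be left out of the construction, and the proof of Theorem 1 is unchanged. In the proof of Theorem 2, cut $H_j$ by a grid of cubes of diameter $1/(2q)$ and treat each ball as a separate patch. No point lies in more than $c_d$ of the class $j$ balls, where $c_d$ depends only on $d$. Their total price is then at most $2c_d\epsilon+o(1)$, which suffices.

## 4. Examples

The classifier is the same in all three examples and uses none of their parameters. In each we bound $E\Delta_n$ and apply Theorem 1, using $\Psi(x)\le x\log(eN)$ for $x\ge1/N$. Constants in Examples 2 and 3 may depend on the quantities in the hypotheses.

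### 4.1 Example 1: Separated Bayes Regions

Let $\rho$ be a metric. Suppose that $F$ is concentrated on two compact sets $H_0,H_1$ at distance $\delta>0$, and that $h_j\ge t>0$ on $H_j$. The case $t=1$ includes the setting of Theorem 2 of PMDS, while $t<1$ allows label noise.

Partition $H_0$ and $H_1$ into a total of $M$ Borel pieces of diameter less than $\delta$. If a piece $A\subset H_j$ contains a first-block observation $x$ of class $j$, use the patch $B(x,\delta)$. It covers $A$ and has price at most $2\lambda/t$. Otherwise leave $A$ uncovered. The expected contribution of this second case is at most $\nu_j(A)(1-\nu_j(A))^N\le1/N$.

Hence $E\Delta_n\le4M\lambda/t$, and with absolute constants
$$E\,L(g_{cccd})-L^*=O\Big(\frac{M\log^2n}{tn}\Big),\qquad E\big(|\hat S_0|+|\hat S_1|\big)=O\Big(\frac{M\log n}{t}\Big).$$

### 4.2 Example 2: Smooth Posterior Probabilities

Let $(\mathcal X,\rho)$ be a separable metric space. Let $a,d>0$ and $0\le\gamma\le d/a$. Suppose that for all $z,z'$ in the support of $F$, all $0<r\le1$ and all $u>0$,
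$$F(B(z,r))\ge c_1r^d,\qquad|h_1(z)-h_1(z')|\le c_2\rho(z,z')^a,\qquad F(0<h\le u)\le c_3u^\gamma,$$
where $c_1>0$ and $c_2\ge1$. Then
$$E\,L(g_{cccd})-L^*=O\Big(\Big(\frac{\log n}n\Big)^{a(1+\gamma)/(2a+d)}\log n\Big).\tag{10}$$

*Proof:* Put $u=\lambda^{a/(2a+d)}$. For each integer $l\ge0$ with $u_l:=2^lu<1$, let $r_l=\frac14(u_l/(2c_2))^{1/a}$. For each $j$, take a maximal set of support points in $\{u_l<h_j\le2u_l\}$ with mutual distances at least $2r_l$. If $z$ is one of them, then $u_l/2\le h_j\le3u_l$ almost everywhere on $B(z,4r_l)$. The balls $B(z,r_l)$ are disjoint, so there are $O(u_l^{\gamma-d/a})$ of them.

Each such ball has $\nu_j$-measure at least a constant times $u^{d/a}$, and $Nu^{d/a}\ge N^{2a/(2a+d)}$. With probability $1-O(N^{-2})$, therefore, every one contains a first-block observation $x$ of class $j$. Use the patches $B(x,3r_l)$. Since
$$B(z,2r_l)\subset B(x,3r_l)\subset B(z,4r_l),$$
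they cover the support points with $h_j>u$, and each has price at most $4\lambda/u_l$. As $\gamma\le d/a$ and $\lambda=u^{2+d/a}$,
$$E\Delta_n=O\Big(\lambda+u^{1+\gamma}+\lambda\sum_lu_l^{\gamma-d/a-1}\Big)=O(u^{1+\gamma}).\qquad∎$$

For $\mathbb R^d$ and $a\le1$, these hypotheses cover the strong density class of Audibert and Tsybakov (2007). They prove that no classifier has worst-case excess error of smaller order than $n^{-a(1+\gamma)/(2a+d)}$ on that class when $a\gamma\le d$. Thus (10) is minimax optimal up to logarithms.

### 4.3 Example 3: Smooth Decision Boundaries

Large balls can follow a curved boundary to second order, and Theorem 1 does not charge for their overlap. This gives fast rates even when the posterior probabilities are discontinuous.

Let $\Gamma$ be a compact $C^2$ hypersurface in Euclidean $\mathbb R^d$. Suppose it is the common boundary of two disjoint open sets $O_0,O_1$ with $O_0\cup O_1=\mathbb R^d\setminus\Gamma$. Let $\delta(z)$ be the distance to $\Gamma$, and let $r_0>0$ be less than the reach of $\Gamma$ (Federer 1959). In particular, if $y\in\Gamma$ and $\mathbf n$ is the unit normal at $y$ pointing into $O_j$, then $B(y+r_0\mathbf n,r_0)\subset O_j$.

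Suppose that $F$ has bounded support, and that on $\{\delta\le r_0\}$ it has a density bounded away from zero and infinity. Suppose also that $c_1\delta^b\le h_j\le c_2\delta^b$ holds $F$-almost everywhere on $O_j$, where $c_1>0$ and $b\ge0$. Then
$$E\,L(g_{cccd})-L^*=O\Big(\Big(\frac{\log n}n\Big)^{2(1+b)/(d+1+4b)}\log n\Big).\tag{11}$$

*Proof:* Put $u=\lambda^{2/(d+1+4b)}$ and $\epsilon=\sqrt{r_0u/8}$. Take $n$ so large that $u,\epsilon\le r_0/8$.

The parallel surface $\{y+r_0\mathbf n/2:y\in\Gamma\}\subset O_j$ has an $\epsilon/2$-net of $O(\epsilon^{1-d})$ points. Since $N\epsilon^d$ is at least a constant times $N^{1/(d+1)}$, with probability $1-O(N^{-2})$ each net point has a first-block observation $x$ of class $j$ within distance $\epsilon/2$. Choose one for each net point, and use the patches $B(x,\delta(x)-u)$. They lie in $O_j\cap\{\delta>u\}$.

These patches cover every $z\in O_j$ with $2u<\delta(z)\le r_0/4$. To see this, write $z=y+\delta(z)\mathbf n$ and put $o=y+r_0\mathbf n$. Some chosen $x$ is within $\epsilon$ of $y+r_0\mathbf n/2$. Its projection on the segment from $z$ to $o$ is at least $r_0/8$ from both ends. The inequality $\sqrt{s^2+\epsilon^2}\le s+\epsilon^2/(2s)$ gives
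$$|x-z|+|x-o|\le r_0-\delta(z)+8\epsilon^2/r_0=r_0-\delta(z)+u.$$
Since $\delta(x)\ge r_0-|x-o|$, it follows that $|x-z|\le\delta(x)-\delta(z)+u<\delta(x)-u$.

Cover the support points in $O_j\cap\{\delta>r_0/4\}$ by $O(1)$ cubes of diameter less than $r_0/16$, each meeting that set. Treat the cubes as in Example 1, with balls of radius $r_0/16$. These balls also lie in $O_j\cap\{\delta>u\}$.

Every patch used has price $O(\lambda u^{-b})$, and the integral of $h$ over $\{\delta\le2u\}$ is $O(u^{1+b})$. Hence
$$E\Delta_n=O\big(u^{1+b}+\lambda u^{-b-(d-1)/2}\big)=O(u^{1+b}).\qquad∎$$

The exponent in (11) agrees with the minimax exponent of Tsybakov (2004) for boundary fragments with two derivatives and margin parameter $1+b$. Binev et al. (2014) obtain second-order approximation by a different route, using trees decorated with hyperplanes. The overlapping classes simulated in Example 2 of PMDS satisfy our hypotheses with $d=2$ and $b=0$. For them, (11) gives the rate $n^{-2/3}$ up to logarithms.

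## 5. Discussion

With locally selected robustness parameters, the *cccd* classifier needs no assumption on the distribution. The remaining assumption on the space is essentially necessary: Hanneke et al. (2021) show that a metric space admits a universally consistent rule only if it is essentially separable.

Our theorems concern the selection rule of Section 2. They make no claim for constant parameters $\alpha_j,\beta_j$ or for the random walk radii of DeVinney et al. (2002). Those methods build each cover separately, whereas our proof depends on the coupling of the two covers in (1).

We have not optimized the constants, and we do not know whether a polynomial-time rule can avoid the logarithm in $\Psi$. An extension to more than two classes would require a counterpart of Lemma 1.
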